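# Local minimizers of non-convex relaxed ℓ_q minimization: the critical power of the quasi-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the local minimizers of the relaxed and unrelaxed $\ell_q$-analysis models with a tight frame and the penalty $\|\cdot\|_q^\alpha$, where $0<q<1$ and $\alpha\ge q$. We prove that local minimizers are determined by their supports, for all data, if and only if
$$\alpha\le\alpha_q:=2+\frac{2q(2-q)}{3(1-q)}.$$
For $q\le\alpha\le\alpha_q$ we obtain the exact largest number of nontrivial local minimizers. In a fixed signal dimension, it is polynomial in the number of frame vectors for the unrelaxed model and exponential for the relaxed one. We then consider full spark frames, generic data and a small regularization parameter $\lambda$. If $\alpha<1$, the additional minimizers disappear when the coupling parameter $\rho$ reaches the order $\lambda^{-1/(1-\alpha)}$. If $1\le\alpha\le\alpha_q$, all of them survive as $\rho\to\infty$.

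**Key words.** Compressed sensing; Local minimizer; Non-convex relaxed $\ell_q$ minimization; Sharp threshold; Tight frame.

## 1 Introduction

Compressed sensing seeks to recover a signal $x\in\mathbb R^n$ from the observations
$$b=Ax+w,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $1\le m\le n$, and $w$ is noise. Many signals are compressible with respect to a tight frame, that is, a matrix $D\in\mathbb R^{n\times p}$ with $DD^*=I$ [1]. A standard estimator for such signals is the analysis LASSO [2],
$$\min_{x}\ \lambda\|D^*x\|_1+\tfrac12\|Ax-b\|_2^2.\tag{1.2}$$
To obtain a simple proximal step, Tan, Eldar, Beck and Nehorai [3] studied its relaxation
$$\min_{x,z}\ \lambda\|z\|_1+\tfrac12\|Ax-b\|_2^2+\tfrac\rho2\|D^*x-z\|_2^2.\tag{1.3}$$
Recovery guarantees under the restricted isometry property adapted to $D$ ($D$-RIP) can be found in [3–5].

Huang, Zhang, Liu and Wang [6] proposed non-convex versions of these two problems. Their models are displayed with the penalty $\|z\|_q$, while their proofs work with $\|z\|_q^q$. Both choices belong to the family
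$$\min_{x\in\mathbb R^n,\ z\in\mathbb R^p}\ \lambda\|z\|_q^\alpha+\tfrac12\|Ax-b\|_2^2+\tfrac\rho2\|D^*x-z\|_2^2,\tag{1.4}$$
whose formal limit as $\rho\to\infty$ is
$$\min_{x\in\mathbb R^n}\ \lambda\|D^*x\|_q^\alpha+\tfrac12\|Ax-b\|_2^2.\tag{1.5}$$
The analysis in [6] concerns global minimizers. Since the problems are non-convex, it is natural to ask how the power $\alpha$ affects the local ones. For which powers does the support identify a local minimizer? How many local minimizers does the relaxation add, and do they go away as $\rho\to\infty$?

The closest earlier results concern $D=I$ and separable penalties. For the $\ell_0$ penalty, Nikolova [7] showed that strict local minimizers are least squares solutions on linearly independent sets of columns. For $\alpha=q$, Chen, Xu and Ye [8] gave first and second order necessary conditions. Hu, Li, Meng and Yang [9, Theorem 3.2 and Corollary 3.3] then proved that local minimizers are nondegenerate and that each sign pattern carries at most one. They also observed that an argument in [8] presupposes uniqueness on each support. Yukawa and Amari [10] showed that the $\ell_q$-constrained problem, which corresponds formally to $\alpha=\infty$, can have local minimizers that are saddle points for $\alpha=q$.

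In this paper we find the exact range of powers $\alpha\ge q$ for which the support determines a local minimizer. Within that range we count the local minimizers of (1.4) and (1.5) and compare the two models for large $\rho$. We take from [9] the idea of examining a fourth derivative along a line. There that derivative is always negative. In our range it can have either sign, and the penalty need not be concave on an orthant. We use a moment inequality to control it, and a separate argument to compare different orthants.

Throughout, $0<q<1$, $\alpha\ge q$, $\lambda,\rho>0$, and $\|z\|_q=(\sum_i|z_i|^q)^{1/q}$. We write $D_i$ for a column of $D$, and $D_\Lambda$ for the submatrix with columns in $\Lambda$. The frame has *full spark* if any $n$ of its columns are linearly independent.

Section 2 states the main results. Section 3 lists three lemmas, and Section 4 contains all proofs.

## 2 Main results

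**Definition 2.1.** The *support* of a point is $\operatorname{supp}(z)$ in (1.4) and $\operatorname{supp}(D^*x)$ in (1.5). A local minimizer with support $S$ is *nontrivial* if $S\neq\emptyset$. It is *nondegenerate* if the objective, restricted to the subspace of points with support contained in $S$, has a positive definite Hessian there.

The critical power is
$$\alpha_q=q+\frac{(2-q)(3-q)}{3(1-q)}=2+\frac{2q(2-q)}{3(1-q)}.\tag{2.6}$$

**Theorem 2.2.** *The following statements hold for (1.5), and for (1.4) with any fixed $\rho$.*

*(a) Let $q\le\alpha\le\alpha_q$. For every tight frame $D$ and all $A,b,\lambda$, each local minimizer is nondegenerate, and distinct local minimizers have distinct supports.*

*(b) Let $\alpha>\alpha_q$. For $D=I$ and $m=n=p=2$, there are $A,b,\lambda$ for which two distinct local minimizers have the same support and the same sign pattern.*

**Remark 2.3.** The threshold increases from $2$ to $\infty$ as $q$ increases from $0$ to $1$; see Table 2.1. Part (a) therefore covers $\|\cdot\|_q^q$, $\|\cdot\|_q$ and $\|\cdot\|_q^2$. No fixed power above $2$ works for every $q$.

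| $q$ | 0.2 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|
| $\alpha_q$ | 2.3 | 3 | 5.2 | 8.6 |

Table 2.1: The critical power.

Next we count local minimizers. Put
$$N_{\rm rel}=\sum_{j=n-m}^{p-1}\binom pj,\qquad N_\infty=\sum_{j=n-m}^{n-1}\binom pj.\tag{2.7}$$

**Theorem 2.4.** *Let $q\le\alpha\le\alpha_q$. Then (1.4) has at most $N_{\rm rel}$ nontrivial local minimizers, and (1.5) has at most $N_\infty$. For every full spark tight frame and every $\rho$, both bounds are attained for suitable $A,b,\lambda$.*

For fixed $n$ and $p\to\infty$, we have $N_\infty=O(p^{n-1})$ and $N_{\rm rel}\sim2^p$. For $D=I$, both numbers equal $\sum_{j=1}^m\binom nj$. By comparison, counting sign patterns as in [9] gives $\sum_{j=1}^m2^j\binom nj$ for $\alpha=q$.

The following theorem locates the transition between the two counts.

**Theorem 2.5.** *Let $q\le\alpha\le\alpha_q$, and let $D$ be a full spark tight frame. For almost every $(A,b)$ there are $c,C>0$ and $\rho_0\ge1$, depending on $A,b,D,q,\alpha$, such that the following hold whenever $\lambda\le c$ and $\rho\ge\rho_0$.*

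*(a) Problem (1.5) has exactly $N_\infty$ nontrivial local minimizers.*

*(b) If $\lambda\rho^{1-\alpha}\le c$, then (1.4) has exactly $N_{\rm rel}$ nontrivial local minimizers. Of these, the $N_{\rm rel}-N_\infty$ with at least $n$ zero entries in $z$ have norm at most $C/\rho$.*

*(c) If $\alpha<1$ and $\lambda\rho^{1-\alpha}\ge C$, then (1.4) has exactly $N_\infty$ nontrivial local minimizers.*

**Remark 2.6.** In the setting of Theorem 2.5 with $p>n$, the two readings of the model in [6] behave differently. For $\|z\|_q^q$, the additional minimizers vanish at $\rho\asymp\lambda^{-1/(1-q)}$. For $\|z\|_q$, part (b) applies to all $\rho\ge\rho_0$, so they all persist and converge to the origin. Yet the origin is not a local minimizer of (1.5) when $\lambda\|D^*A^*b\|_q<\|A^*b\|_2^2$, because $A^*b$ is then a descent direction. Since the theorem holds for almost every $(A,b)$, a small $D$-RIP constant does not prevent this.

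The counts describe the objective function, and we make no claim about which minimizers a given algorithm reaches.

Finally, the nontrivial minimizers of (1.5) can always be followed to finite $\rho$, without genericity or smallness assumptions.

**Proposition 2.7.** *Let $q\le\alpha\le\alpha_q$, and let $\hat x$ be a nontrivial local minimizer of (1.5). For all large $\rho$, problem (1.4) has exactly one local minimizer with the same support. Its distance from $(\hat x,D^*\hat x)$ is $O(1/\rho)$.*

## 3 Technical lemmas

The first two lemmas concern the penalty along a line.

**Lemma 3.1.** *Let $q\le\alpha\le\alpha_q$, and let $f(t)=\|z+th\|_q^\alpha$ on an open interval that contains $0$ and on which no entry of $z+th$ vanishes.*

*(a) If $f''$ has a local minimum with a nonpositive value, then $h$ is a multiple of $z$ and $f$ is affine.*

*(b) If $q\ge1/2$ and $\alpha\ge2$, then $f^{(4)}(t)\le0$ wherever $f''(t)\le0$.*

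**Lemma 3.2.** *Let $q\le\alpha\le\alpha_q$, let $z_0,z_1$ have no zero entries, and put $f(t)=\|(1-t)z_0+tz_1\|_q^\alpha$. Suppose that*
$$G:=f'(0)-f'(1)\ge0,\qquad f''(0)\ge-G,\qquad f''(1)\ge-G.\tag{3.8}$$
*Then $G=0$ and $z_1$ is a positive multiple of $z_0$.*

For the third lemma, we write both objectives as
$$F(y)=\tfrac12\|By-\tilde b\|_2^2+\lambda\|Ly\|_q^\alpha.\tag{3.9}$$
In (1.4), take $y=(x,z)$, $By=(Ax,\sqrt\rho(D^*x-z))$, $\tilde b=(b,0)$ and $Ly=z$. In (1.5), take $y=x$, $B=A$, $\tilde b=b$ and $L=D^*$. In both cases $\|L\|_{2\to2}\le1$ and $\ker B\cap\ker L=\{0\}$. Let $V_S=\{y:\operatorname{supp}(Ly)\subseteq S\}$.

**Lemma 3.3.** *Let $S\ne\emptyset$.*

*(a) A local minimizer of $F|_{V_S}$ whose support is exactly $S$ is a local minimizer of $F$.*

*(b) Let $y^0$ minimize $\|By-\tilde b\|_2$ on $V_S$. Suppose that $\|Bh\|_2^2\ge\sigma\|h\|_2^2$ on $V_S$ and that $|(Ly^0)_i|\ge r>0$ for $i\in S$. If $\lambda\|Ly^0\|_q^\alpha<\sigma r^2/8$, then $F$ has a local minimizer with support $S$.*

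## 4 Proofs

We begin with formulas for $f(t)=\|z+th\|_q^\alpha$, where $z$ has no zero entries. They hold for every $\alpha\ge q$. Put $\varepsilon=1-q$, $\theta=1-q/\alpha\in[0,1)$ and $s(t)=\|z+th\|_q^q$. Near $t=0$,
$$f'=\frac\alpha q s^{\alpha/q-1}s',\qquad f''=\frac\alpha q s^{\alpha/q-1}s''+\theta\frac{(f')^2}{f},\qquad s''\le0.\tag{4.10}$$

Regard $a_i=h_i/z_i$ as a random variable with probabilities $|z_i|^q/\|z\|_q^q$. Let $\mu$ be its mean and $\nu_j$ its $j$th central moment. If $h$ is not a multiple of $z$, then $\nu_2>0$, and we may rescale $t$ so that $\varepsilon\nu_2=1$. With this normalization, set
$$\eta=\varepsilon(2-q)\nu_3,\qquad \kappa=\varepsilon(2-q)(3-q)\nu_4-3(\alpha-q).$$
Writing $\tau=t/(1+\mu t)$, the binomial series gives
$$\begin{aligned}\frac{f(t)}{f(0)}&=(1+\mu t)^\alpha\big[\mathbb E(1+(a-\mu)\tau)^q\big]^{\alpha/q}\\
&=(1+\mu t)^\alpha\Big[1+\alpha\Big(-\frac{\tau^2}2+\frac{\eta\tau^3}6-\frac{\kappa\tau^4}{24}\Big)+O(\tau^5)\Big].\end{aligned}$$
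Let $c_j=f^{(j)}(0)/(\alpha f(0))$ and $X=(\alpha-1)\mu^2$. Comparing coefficients, we obtain
$$\begin{aligned}c_2&=X-1,\\ c_3&=\eta-(\alpha-2)\mu(3-X),\\ c_4&=-(\alpha-2)(\alpha-3)\mu^2(6-X)+4(\alpha-3)\mu\eta-\kappa.\end{aligned}\tag{4.11}$$

The Cauchy–Schwarz inequality for $a-\mu$ and $(a-\mu)^2-\nu_2$ gives Pearson's inequality $\nu_4\ge\nu_2^2+\nu_3^2/\nu_2$. Hence, by (2.6),
$$\kappa\ge3(\alpha_q-\alpha)+\frac{3-q}{2-q}\eta^2\ge3(\alpha_q-\alpha)+\frac32\eta^2.\tag{4.12}$$
If $a$ takes two opposite values with equal probabilities, then $\mu=\eta=0$ and $\kappa=3(\alpha_q-\alpha)$.

**The proof of Theorem 2.2.** (a) On $V_\emptyset=\ker L$, the function $F$ is a strictly convex quadratic. So we may consider a local minimizer $y_0$ with support $S\neq\emptyset$. For $h\in V_S$, put
$$g(t)=F(y_0+th),\qquad f(t)=\|Ly_0+tLh\|_q^\alpha.$$
We discard the coordinates outside $S$ when applying the lemmas. Wherever $f$ is smooth, $g''=\|Bh\|_2^2+\lambda f''$. We first observe that
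$$Bh=0\ \text{ and }\ Lh\in\mathbb R\,Ly_0\quad\Longrightarrow\quad h=0.\tag{4.13}$$
Indeed, if $Bh=0$ and $Lh=\mu Ly_0$, then $0=g'(0)=\lambda\alpha\mu f(0)$. Thus $h\in\ker B\cap\ker L$.

Suppose that $y_0+h$ is also a local minimizer with support $S$. The conditions $g'(0)=g'(1)=0$ and $g''(0),g''(1)\ge0$ give (3.8) with $G=\|Bh\|_2^2/\lambda$. By Lemma 3.2 and (4.13), $h=0$.

For nondegeneracy, suppose that $g''(0)=0$ for some $h\in V_S$. The function $g$ is analytic near $0$ and has a local minimum there. Either it is constant, or its first nonconstant Taylor term has even degree and a positive coefficient. In both cases $g''\ge0$ near $0$. Therefore $f''$ has a local minimum at $0$, with value $-\|Bh\|_2^2/\lambda\le0$. By Lemma 3.1(a), this value is zero and $Lh\in\mathbb R\,Ly_0$. Now (4.13) gives $h=0$.

(b) Put $\Pi(u,t)=\|(u+t,u-t)\|_q^\alpha$ and $f(t)=\Pi(1,t)$. The function $f$ is even. By (4.11) and the equality case of (4.12), $f''(0)<0<f^{(4)}(0)$. Moreover,
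$$f''(t)-f'(t)/t=\tfrac13f^{(4)}(0)t^2+O(t^4).$$
We can therefore fix $t_0\in(0,1)$ such that $\gamma:=-f'(t_0)/t_0>0$ and $\gamma+f''(t_0)>0$. For $\Gamma>0$, let $u_0=1+\partial_u\Pi(1,t_0)/\Gamma$. The function
$$\tfrac12\Gamma(u-u_0)^2+\tfrac12\gamma t^2+\Pi(u,t)$$
is stationary at $(1,\pm t_0)$. For large $\Gamma$, its Hessian is positive definite at both points.

Multiply this function by $\lambda$ and use the coordinates $z=(u+t,u-t)$. We get an objective $\frac12\|A_0z-b_0\|_2^2+\lambda\|z\|_q^\alpha$ with two local minimizers in the open positive quadrant. This proves (b) for (1.5).

For (1.4), choose $\lambda$ so small that $\|A_0\|_{2\to2}^2<\rho$. Put $H=(I-A_0A_0^*/\rho)^{-1/2}$, $A=HA_0$ and $b=Hb_0$. Then $I+AA^*/\rho=H^2$, so
$$\min_x\big\{\|Ax-b\|_2^2+\rho\|x-z\|_2^2\big\}=\|H^{-1}(Az-b)\|_2^2=\|A_0z-b_0\|_2^2.$$
The same two vectors $z$, each paired with its minimizing $x$, are local minimizers of (1.4). □

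**The proof of Theorem 2.4.** Take a local minimizer with support $S\ne\emptyset$, and keep the notation $f,g$ from the proof of Theorem 2.2(a). If $h\in V_S$ and $Bh=0$, then $f'(0)=0$. By (4.10), $g''(0)=\lambda f''(0)\le0$, and nondegeneracy forces $h=0$. Thus $B$ is injective on $V_S$. In either model this means that
$$\ker A\cap\ker D_\Lambda^*=\{0\},\qquad\Lambda=S^c.$$
Consequently $|\Lambda|\ge\operatorname{rank}D_\Lambda\ge n-m$. There are $N_{\rm rel}$ sets with $n-m\le|\Lambda|\le p-1$, and each carries at most one local minimizer by Theorem 2.2(a).

In (1.5) we have $\Lambda=\{i:\langle D_i,x\rangle=0\}$ with $x\ne0$. Hence $j=\operatorname{rank}D_\Lambda\le n-1$, and $\Lambda$ consists of all indices whose columns lie in the range of $D_\Lambda$. So $\Lambda$ is determined by any $j$ independent columns of $D_\Lambda$. This leaves at most $N_\infty$ possibilities.

Theorem 2.5, whose proof uses only these upper bounds, shows that both are attained for large $\rho$. Replacing $(A,b,\lambda,\rho)$ by $(tA,tb,t^2\lambda,t^2\rho)$ multiplies the objectives by $t^2$. The bounds are therefore attained for every $\rho$. □

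**The proof of Theorem 2.5.** We divide the possible sets $\Lambda=S^c$ into two kinds.

Sets of the first kind satisfy $n-m\le|\Lambda|\le n-1$, and there are $N_\infty$ of them. The space $\ker D_\Lambda^*$ has dimension at most $m$, so almost every $A$ is injective on it. Let $x_\Lambda$ minimize $\|Ax-b\|_2$ on this space. The map $b\mapsto x_\Lambda$ is linear and onto $\ker D_\Lambda^*$. By full spark, no $D_i$ with $i\in S$ is orthogonal to that space. Thus, for almost every $(A,b)$,
$$\langle D_i,x_\Lambda\rangle\ne0\qquad(i\in S).\tag{4.14}$$

Sets of the second kind satisfy $n\le|\Lambda|\le p-1$. Here $D_\Lambda D_\Lambda^*$ is invertible, and we put $\xi_\Lambda=(D_\Lambda D_\Lambda^*)^{-1}A^*b$. Each $\langle D_i,\xi_\Lambda\rangle$ is a nonzero polynomial in $(A,b)$. Thus, for almost every $(A,b)$,
$$\langle D_i,\xi_\Lambda\rangle\ne0\qquad(i\in S).\tag{4.15}$$

Fix $(A,b)$ with these finitely many properties. Part (a) follows from (4.14), Lemma 3.3(b) and the upper bound in Theorem 2.4.

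For (1.4), the least squares point $y^0\in V_S$ is given by
$$x(\rho)=(A^*A+\rho D_\Lambda D_\Lambda^*)^{-1}A^*b,\qquad z_S=D_S^*x(\rho).$$
If $\Lambda$ is of the first kind, then
$$\|Ax(\rho)-b\|_2^2+\rho\|D_\Lambda^*x(\rho)\|_2^2\le\|Ax_\Lambda-b\|_2^2.$$
Hence $x(\rho)$ is bounded as $\rho\to\infty$, and its only limit point is $x_\Lambda$. Also, $B$ is injective on $V_S$ and $\|Bh\|_2$ is nondecreasing in $\rho$. By (4.14), for large $\rho$ we can apply Lemma 3.3(b) with $\sigma$ and $r$ independent of $\rho$ and with $\|Ly^0\|_q$ bounded. So $S$ carries a local minimizer whenever $\lambda\le c$.

If $\Lambda$ is of the second kind, then $(x,z)\mapsto D^*x-z$ is injective on $V_S$. Hence $\|Bh\|_2^2\ge\sigma_0\rho\|h\|_2^2$ on $V_S$, with $\sigma_0>0$ independent of $\rho$. Also, $\rho x(\rho)\to\xi_\Lambda$. By (4.15), for large $\rho$ we can apply Lemma 3.3(b) with
$$\sigma=\sigma_0\rho,\qquad r\asymp\rho^{-1},\qquad\|Ly^0\|_q\asymp\rho^{-1}.$$
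Its condition holds whenever $\lambda\rho^{1-\alpha}\le c$. Together with the upper bound in Theorem 2.4, this proves the count in (b).

Now let $y=(x,z)$ be any local minimizer with $\Lambda$ of the second kind. Differentiating $F(ty)$ at $t=1$ gives
$$\|By\|_2^2+\alpha\lambda\|z\|_q^\alpha=\langle A^*b,x\rangle.$$
Therefore $\|y\|_2\le C_1/\rho$ with $C_1=\|A^*b\|_2/\sigma_0$, which completes (b).

If $\alpha<1$, the second derivative of $F(x,tz)$ at $t=1$ gives
$$\rho\|z\|_2^2\ge\lambda\alpha(1-\alpha)\|z\|_q^\alpha\ge\lambda\alpha(1-\alpha)\|z\|_2^\alpha.$$
Since $0<\|z\|_2\le C_1/\rho$, it follows that $\alpha(1-\alpha)\lambda\rho^{1-\alpha}\le C_1^{2-\alpha}$. For large $\lambda\rho^{1-\alpha}$, only the sets of the first kind remain. This proves (c). □

**The proof of Proposition 2.7.** Nondegeneracy allows us to use the classical quadratic penalty argument [11]. Let $S=\operatorname{supp}(D^*\hat x)$, and work in the space $V_S$ of (1.4). Put
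$$J(x,z)=\tfrac12\|Ax-b\|_2^2+\lambda\|z\|_q^\alpha,\qquad R(x,z)=D^*x-z,\qquad\hat y=(\hat x,D^*\hat x).$$
The gradient $\nabla J(\hat y)$ is orthogonal to $\ker R$, so it equals $-R^*Rv$ for some $v$. By Theorem 2.2(a), $\nabla^2J(\hat y)$ is positive definite on $\ker R$. Hence $\nabla^2J(\hat y)+\rho_1R^*R$ is positive definite for some $\rho_1$. It follows that $F=J+\frac\rho2\|R\,\cdot\|_2^2$ is strongly convex on a fixed closed ball about $\hat y$, uniformly for $\rho\ge\rho_1$. Moreover,
$$\nabla F(\hat y+v/\rho)=\nabla J(\hat y+v/\rho)-\nabla J(\hat y)=O(1/\rho).$$
The minimizer on the ball is therefore within $O(1/\rho)$ of $\hat y$. For large $\rho$ it is interior and has support $S$. Lemma 3.3(a) and Theorem 2.2(a) finish the proof. □

**The proof of Lemma 3.1.** If $h=\mu z$, then
$$f''(t)=\alpha(\alpha-1)\mu^2f(0)(1+\mu t)^{\alpha-2}.$$
This function is strictly monotone, a positive constant, or zero, which gives (a). For $\alpha\ge2$ it is positive unless $h=0$, which gives (b).

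Assume from now on that $h$ is not a multiple of $z$. Translate the point under consideration to $0$ and use (4.11). In both parts $c_2\le0$, that is, $X\le1$.

(a) At a local minimum of $f''$ we would have $c_3=0$ and $c_4\ge0$. Put $T=2-X\ge1$, so that $\eta=(\alpha-2)\mu(T+1)$. Substituting this in (4.11) and (4.12) gives
$$c_4\le-(\alpha-2)\mu^2\Big[3T+\frac32(\alpha-2)(T^2+1)\Big]-3(\alpha_q-\alpha).\tag{4.16}$$
The right side is negative for $2\le\alpha<\alpha_q$. Using $(2-\alpha)\mu^2=\mu^2+T-2$, we can also write it as
$$-\frac32(2-\alpha)(T-1)^2(\mu^2+T)-3(\alpha_q-2),$$
which is negative for $\alpha\le2$. This proves (a) for $\alpha<\alpha_q$.

Let $\alpha=\alpha_q$. Then (4.16) and $c_4\ge0$ force $\mu=0$, so $f''(0)<0$. The analytic function $f''$ is not constant. Indeed, the line does not pass through the origin, so $f'$ is unbounded as $t$ approaches the nearest point at which an entry of $z+th$ vanishes. The local minimum of $f''$ is therefore strict. A strict local minimum with a negative value gives a nearby local minimum with a negative value when $\alpha$ is slightly decreased. This contradicts the case already proved.

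(b) Here $\alpha_q\ge3$ and $0\le X\le1$. Since $4(\alpha-3)\mu\eta-\frac32\eta^2\le\frac83(\alpha-3)^2\mu^2$, we have
$$c_4\le(\alpha-3)\mu^2\Big[\frac83(\alpha-3)-(\alpha-2)(6-X)\Big]-3(\alpha_q-\alpha).$$
For $\alpha\ge3$ this is nonpositive, because $6-X\ge5$. For $2\le\alpha<3$, use $\mu^2=X/(\alpha-1)$ and $X(6-X)\le5$ to get
$$\mu^2\Big[\frac83(3-\alpha)+(\alpha-2)(6-X)\Big]\le\frac{\frac83(3-\alpha)+5(\alpha-2)}{\alpha-1}\le3.$$
Thus $c_4\le3(3-\alpha)-3(\alpha_q-\alpha)\le0$. □

**The proof of Lemma 3.2.** Suppose first that $z_0$ and $z_1$ have the same signs. Then $f$ is smooth on $[0,1]$. The function $f''+G$ has integral zero and is nonnegative at both ends, so it attains a nonpositive minimum at an interior point. Lemma 3.1(a) gives the conclusion.

It remains to rule out different signs. Suppose they occur. The assumptions are unchanged when $z_0$ and $z_1$ are exchanged. Since $G\ge0$, we may therefore assume that $f'(0)\ge0$. Taking absolute values entrywise, define
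$$\bar s(t)=\big\|(1-t)|z_0|+t|z_1|\big\|_q^q,\qquad\bar f=\bar s^{\,\alpha/q}.$$
The function $\bar f$ is smooth on $[0,1]$ and agrees with $f$ at both ends.

*Step 1: derivatives at the ends.* Let $s=f^{q/\alpha}$ and $u_i=z_{1,i}/z_{0,i}$. Then
$$s'(0)=q\sum_i|z_{0,i}|^q(u_i-1),\qquad s''(0)=-q\varepsilon\sum_i|z_{0,i}|^q(u_i-1)^2.$$
The formulas for $\bar s$ have $|u_i|$ in place of $u_i$. As some $u_i$ is negative,
$$\bar s''(0)-s''(0)=2\varepsilon\big(\bar s'(0)-s'(0)\big)>0.$$
The same computation applies at the other end after replacing $t$ by $1-t$. Hence $\delta_0:=\bar f'(0)-f'(0)$ and $\delta_1:=f'(1)-\bar f'(1)$ are positive, and (4.10) gives
$$\begin{aligned}\bar f''(0)-f''(0)&=\delta_0\Big[2\varepsilon+\theta\,\frac{\bar f'(0)+f'(0)}{f(0)}\Big]>0,\\
\bar f''(1)-f''(1)&=\delta_1(2\varepsilon-\theta\omega),\qquad\omega:=\frac{\bar f'(1)+f'(1)}{f(1)}.\end{aligned}\tag{4.17}$$

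*Step 2: a comparison function.* Put $E(t)=\bar f'(t)-f'(0)+Gt$. Then
$$E'=\bar f''+G,\qquad E(0)=\delta_0,\qquad E(1)=-\delta_1,\qquad E'(0)>0.$$
In particular, $E'$ is negative somewhere.

If $E'(t)<0$ and $t<t'\le1$, then $E'(t')\le E'(t)$. Otherwise $\bar f''$ would have a negative local minimum in $(0,t')$, contrary to Lemma 3.1(a). So there is $t_0\in(0,1)$ such that $E'\ge0$ on $[0,t_0]$, while $E'$ is negative and nonincreasing on $(t_0,1]$. Since $\int_0^1E'<-\delta_1$, we obtain
$$E'(1)<-\delta_1.\tag{4.18}$$

If $q\ge1/2$ and $\alpha\ge2$, Lemma 3.1(b) shows that $E'$ is concave on $[t_0,1]$. It lies above its chord there, and $E'(t_0)=0$, so $\int_0^1E'\ge E'(1)/2$. In this case,
$$E'(1)<-2\delta_1.\tag{4.19}$$

*Step 3: a bound on $\omega$.* The function $E$ is positive on $[0,t_0]$ and concave on $[t_0,1]$. Comparing it with its chord gives
$$-\frac{\delta_1}2\le\int_0^1E=f(1)-f(0)-f'(1)-\frac G2<f(1)-f'(1).$$
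Since $\bar f'(1)+f'(1)=2f'(1)-\delta_1$, this says that $\omega<2$.

Using (4.17) and $\theta\ge0$, we conclude that
$$f''(1)+G=E'(1)+\delta_1(\theta\omega-2\varepsilon)\le E'(1)+2q\Big(1-\frac1\alpha\Big)\delta_1.$$
If $q\le1/2$ or $\alpha\le2$, the coefficient of $\delta_1$ is at most $1$, and we use (4.18). Otherwise it is less than $2$, and we use (4.19). In both cases $f''(1)+G<0$, contrary to (3.8). □

**The proof of Lemma 3.3.** (a) Let $y_0$ be the given point. Write a nearby point as $v+u$, with $v\in V_S$ and $u\in V_S^\perp$. The map $u\mapsto(Lu)_{S^c}$ is injective on $V_S^\perp$, and the entries in $S$ stay away from zero. Hence, for some $c,C>0$,
$$\|L(v+u)\|_q^q-\|Lv\|_q^q\ge c\|u\|_2^q-C\|u\|_2.$$
Since $q<1$ and $\|Lv\|_q$ is bounded below, the penalty increases by at least $c'\|u\|_2^q$ for small $u$, with $c'>0$. The quadratic term changes by $O(\|u\|_2)$. Thus $F(v+u)\ge F(v)\ge F(y_0)$ near $y_0$.

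(b) Every point of the closed ball in $V_S$ with center $y^0$ and radius $r/2$ has support $S$. On the boundary of this ball,
$$F(y)-F(y^0)\ge\tfrac12\|B(y-y^0)\|_2^2-\lambda\|Ly^0\|_q^\alpha>0.$$
The minimum over the ball is therefore attained in its interior, and part (a) applies. □

## References

[1] Candès E J, Eldar Y C, Needell D, Randall P. Compressed sensing with coherent and redundant dictionaries. Applied and Computational Harmonic Analysis, 2011, 31(1): 59–73.

[2] Elad M, Milanfar P, Rubinstein R. Analysis versus synthesis in signal priors. Inverse Problems, 2007, 23(3): 947–968.

[3] Tan Z, Eldar Y C, Beck A, Nehorai A. Smoothing and decomposition for analysis sparse recovery. IEEE Transactions on Signal Processing, 2014, 62(7): 1762–1774.

[4] Lin J, Li S. Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO. Applied and Computational Harmonic Analysis, 2014, 37(1): 126–139.

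[5] Shen Y, Han B, Braverman E. Stable recovery of analysis based approaches. Applied and Computational Harmonic Analysis, 2015, 39(1): 161–172.

[6] Huang J, Zhang F, Liu X, Wang J. Analysis non-sparse recovery for non-convex relaxed $\ell_q$ minimization. Preprint 8699, Optimization Online, 2021.

[7] Nikolova M. Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer. SIAM Journal on Imaging Sciences, 2013, 6(2): 904–937.

[8] Chen X, Xu F, Ye Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM Journal on Scientific Computing, 2010, 32(5): 2832–2852.

[9] Hu Y, Li C, Meng K, Yang X. Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. arXiv:1708.07010.

[10] Yukawa M, Amari S. $\ell_p$-regularized least squares ($0<p<1$) and critical path. arXiv:1304.6591.

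[11] Fiacco A V, McCormick G P. Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, 1968.
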